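\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Exact cost minimization under a reliability constraint\\ for bounded integer programs with a short test set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algebraic method for reliability design computes a test set for the linear constraints and then searches for a reliable point, possibly for an exponential time. We prove that a short test set is enough, by itself, to avoid such a search. Consider a system $Ax=b$, $0\le x\le u$, whose test set (the Graver basis of $A$) has $N$ elements, and put $U=\|u\|_1$. A separable cost, written in unary, can be minimized exactly under any reliability constraint that factors over the variables, in time $(2U)^{O(\log^3N)}$ times a polynomial. The coefficients of $A$ are unrestricted, no convexity is needed, and the test set need not be known. The reason is a recursive decomposition of every lattice with few Graver elements, which also bounds the branch-width of $A$ by $O(\log^2N)$. Under the Exponential Time Hypothesis, the exponent of the running time cannot be $o(\log N)$.
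\end{abstract}

\section{Introduction}\label{sec:intro}

A system made of subsystems in series works only when all of them work, so its reliability is a product with one factor for each subsystem. Redundant components raise the factors and also the cost. Finding the cheapest design that attains a prescribed reliability is a nonlinear integer program, and it is NP-hard \cite{chern}. When nothing else couples the subsystems, it can be solved by dynamic programming over the cost \cite{kettelle}. General linear restrictions destroy this recursion.

Test sets handle linear restrictions of any form. Their connection with Gr\"obner bases is due to Conti and Traverso \cite{conti}. Tayur, Thomas and Natraj \cite{tayur} applied them to problems with an additional nonlinear constraint: one solves the linear part, and then walks back along the test set until the nonlinear constraint holds. Castro, Gago, Hartillo, Puerto and Ucha \cite{castro} used this method for series-parallel systems with multiple component choices, and found a closed form, of quadratic size, for the test set. In their experiments the walk back is then the expensive part, and it grows quickly with the size of the system. They end by recalling the challenge of \cite{tayur}: to turn well structured bases into efficient algorithms.

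This leaves a general question. If the linear restrictions have a short test set, does it follow that the nonlinear problem can be solved efficiently?

We prove that it can be solved in quasi-polynomial time, provided that costs and bounds are written in unary and that the reliability factors over the variables. More precisely, let $N$ be the number of elements of the Graver basis of the matrix $A$, and let $U$ be the sum of the upper bounds. Theorem~\ref{thm:main} gives an exact algorithm with running time $(2U)^{O(\log^3N)}$, up to a polynomial factor. Apart from its encoding length, the matrix enters this bound only through the number $N$. The same algorithm counts the integer points of the linear system. A lower bound shows that, under the Exponential Time Hypothesis, polynomial time is impossible in this generality. The exponents in the two bounds do not match.

Earlier results use other hypotheses or reach other conclusions. Given the Graver basis, a separable convex function can be minimized in polynomial time \cite{how}. This does not allow an additional constraint, because a single new row can make the basis exponentially large. Cunningham and Geelen \cite{cg} solve integer programs with a nonnegative matrix by dynamic programming over a branch decomposition; see \cite{fomin} for lower bounds. Their running time depends on the magnitude of the data. This is unavoidable for any bound in terms of branch-width, since one equation already encodes Subset Sum. Cifuentes and Onn \cite{cifuentes} compute with toric ideals when a small width is assumed. The closest work is that of Bria\'nski et al.\ \cite{brianski}, who prove that a matrix has small depth, after row operations, if its Graver elements have small $\ell_1$-\emph{norm}. We only assume that their \emph{number} is small. They may have large entries and involve all the variables.

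Our algorithm rests on a structure theorem for the lattice $\ker_\Z A$ (Theorem~\ref{thm:structure}). The variables can be split recursively so that each part interacts with the rest through $O(\log N)$ sets of coordinates, each of rank $O(\log N)$. The recursion is modelled on an argument of Seymour for matroids without long circuits, presented in \cite{doo}: contract a circuit and continue in each component. We replace the length of a circuit by a count of Graver elements, and we find sets that are cheap to contract by counting classes modulo $2$. Working with lattices, and not with their real spans, is what removes the dependence on the coefficients.

Section~\ref{sec:model} describes the model and states the algorithmic result. Section~\ref{sec:review} collects the facts on test sets that we need. The structure theorem is proved in Section~\ref{sec:structure}, and the algorithm is given in Section~\ref{sec:algorithm}. Section~\ref{sec:limits} examines the limits of the result, and Section~\ref{sec:conclusion} concludes.

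\section{General model}\label{sec:model}

Logarithms are in base $2$. The data of the problem are the following.
\begin{itemize}
\item $E$, a set of $n$ variables.
\item $A$ and $b$, an integer matrix with columns indexed by $E$ and an integer vector, both written in binary.
\item $u_e\ge1$, an integer upper bound for each $e\in E$. We put $U=\sum_e u_e$.
\item $\Omega_e$, an explicit list of options for each $e\in E$. An option is a triple $(x_e,c_e,r_e)$ formed by a value $x_e\in\{0,\dots,u_e\}$, an integer cost $c_e\ge0$ and a rational reliability $r_e\in[0,1]$. Several options may have the same value.
\item $C$, the sum over $e$ of the largest cost in $\Omega_e$.
\item $R_0$, the required reliability, a rational number.
\end{itemize}
The problem is
$$
\begin{array}{lll}
(NRP) & \min & \sum_{e\in E}c_e\\ \noalign{\smallskip}
& \mbox{s. t.} & \prod_{e\in E}r_e\ge R_0,\\ \noalign{\smallskip}
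& & Ax=b,\\ \noalign{\smallskip}
& & (x_e,c_e,r_e)\in\Omega_e,\quad e\in E.
\end{array}
$$
Thus costs and reliabilities may be arbitrary functions of $x_e$. Inequalities are written with bounded slack variables, which count as columns of $A$.

For a series-parallel system with multiple component choices, let $x_e$ be the number of components in subsystem $e$. For each number of components and each cost, $\Omega_e$ records the most reliable mixture of types. A knapsack recursion finds these mixtures in polynomial time when costs and bounds are unary. If $A$ has no rows we obtain the problem of \cite{castro}. In general, $Ax=b$ imposes any linear restrictions on the sizes of the subsystems.

Let $N$ be the number of elements of the Graver basis of $A$, defined in the next section, and let $\gamma$ be the largest absolute value of their entries. We assume $N\ge2$, since otherwise $Ax=b$ has at most one solution.

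\begin{theorem}\label{thm:main}
Let
$$
T=\min\big\{(2U)^{O(\log^3N)},\ (2U\gamma)^{O(\log^2N)}\big\}\cdot s^{O(1)},
$$
where $s$ is the binary length of the input and the implied constants are absolute. There are deterministic algorithms, which are given neither the Graver basis nor $N$, for the following tasks.
\begin{enumerate}
\item[(a)] Solve $(NRP)$ exactly, in time $(C+1)^2\,T$.
\item[(b)] Given $0<\varepsilon\le1$, find a feasible solution of $(NRP)$, if there is one, whose cost is at most $1+\varepsilon$ times the optimum, in time $\varepsilon^{-2}\,T$.
\item[(c)] Count the integer solutions of $Ax=b$, $0\le x\le u$, in time $T$.
\end{enumerate}
\end{theorem}

In (b) the costs may be binary, and the reliability constraint is still satisfied exactly.

\section{A review on test sets and lattices}\label{sec:review}

\subsection{Graver bases}

A lattice on a finite set $F$ is a subgroup $K\subseteq\Z^F$. Throughout, $\Lambda=\ker_\Z A$, and the length of a vector is its $\ell_1$-norm. We write $y\sqsubseteq v$ if $y_ev_e\ge0$ and $|y_e|\le|v_e|$ for all $e$. The Graver basis $\G(K)$ is the finite set of $\sqsubseteq$-minimal nonzero vectors of $K$. It is closed under negation. Every $v\in K$ is a \emph{conformal sum} of Graver elements, that is, $v=g_1+\dots+g_t$ with $g_i\in\G(K)$ and $g_i\sqsubseteq v$, repetitions being allowed. We have $N=|\G(\Lambda)|$.

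This is the test set of the algebraic method when all variables are bounded. Indeed, after adding slack variables for $x\le u$, every reduced Gr\"obner basis of the toric ideal consists of one binomial for each pair $\pm g\in\G(\Lambda)$ \cite[Theorem 7.1]{sturmfels}. For the equations $\sum_{j=1}^{k_i}x_{ij}-d_i=1$ of \cite{castro}, the Graver elements add, remove or exchange one component. They are the moves in the closed form of that paper, and $N=\sum_ik_i(k_i+1)$.

The next lemma uses short representatives modulo $2$, an idea that goes back to Voronoi's description of relevant vectors (see \cite{conway}).

\begin{lemma}\label{lem:parity}
For every $w\in K$ there is $z\in w+2K$, with $|z_e|\le|w_e|$ for all $e$, which is a sum of Graver elements with pairwise disjoint supports.
\end{lemma}

\begin{proof}
Take a shortest $z\in w+2K$ satisfying the inequalities, and write it as a conformal sum $g_1+\dots+g_t$. Suppose that the supports of $g_i$ and $g_j$ meet, with $i\ne j$. Then no entry of $z-2g_i$ exceeds that of $z$ in absolute value, and the entry at a common coordinate is smaller. This is a contradiction.
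\end{proof}

\subsection{Minors}

For $X\subseteq F$, let $K|_X$ be the projection of $K$ on the coordinates in $X$, and let $K[X]$ be the set of vectors of $K$ with support in $X$. Both are regarded as lattices on $X$, and vectors are extended by zeros when necessary. Thus $K[X]\subseteq K|_X$. A \emph{minor} of $\Lambda$ is a lattice $\Lambda[Y]|_F$ with $F\subseteq Y\subseteq E$. If $K$ is a minor, then so are $K[X]$ and $K|_X$. We put
$$
d(X)=\rank\Lambda|_X .
$$
Every minor $K$ satisfies $\rank K|_X\le d(X)$.

\begin{lemma}\label{lem:minor}
The Graver basis of $K[X]$ is $\G(K)\cap K[X]$. If $h\in\G(K|_X)$ and $w$ is $\sqsubseteq$-minimal among the vectors of $K$ with $w|_X=h$, then $w\in\G(K)$. Hence every Graver element of a minor of $\Lambda$ is a restriction of an element of $\G(\Lambda)$.
\end{lemma}

\begin{proof}
The first assertion is immediate. For the second, let $w=y+y'$ with $y,y'\in K$ and $y,y'\sqsubseteq w$. Since $h$ is a Graver element, one of the summands, say $y$, restricts to $h$. Minimality gives $y=w$.
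\end{proof}

Call $X$ a \emph{summand} of $K$ if $K[X]=K|_X$. Summands are closed under complements and intersections, so the minimal nonempty ones partition $F$. They are the \emph{components} of $K$. The lattice is \emph{connected} if it has exactly one component. If $B$ is a component, then $K|_B$ is connected.

Bases of minors, their ranks and their inclusions can be computed from $A$ in polynomial time, by means of the Hermite normal form \cite[Chapters 4 and 5]{schrijver}. So can the components. By uniqueness, the Hermite basis of $K$ is the union of the Hermite bases of its components. Therefore the components of $K$ are those of the hypergraph formed by the supports of this basis.

\section{The decomposition of a lattice with a short test set}\label{sec:structure}

The quotient $\Lambda|_X/\Lambda[X]$ describes the interaction between the variables in $X$ and the others. We shall build it from a few simple pieces.

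Two lattices $L\subseteq L'$ on $X$ form an \emph{$\ell$-link} if there are a minor $K$ of $\Lambda$, on a set $F\supseteq X$, and a set $Q\subseteq F$ with $d(Q)\le\ell$, such that
$$
K|_X=L',\qquad\mbox{and}\qquad w|_X\in L\ \mbox{ for every } w\in K \mbox{ with } w|_Q=0 .
$$
We call $(K,Q)$ a \emph{witness}. In words, the class of $w|_X$ modulo $L$ can be read from the coordinates in $Q$. The basic example is
\begin{equation}\label{eq:link}
K[X]\ \subseteq\ K[X\cup Q]|_X ,
\end{equation}
where $K$ is a minor, $Q\cap X=\emptyset$ and $d(Q)\le\ell$. Its witness is $(K[X\cup Q],Q)$.

A \emph{hierarchy} on a set $D$ is a rooted binary tree whose leaves are the elements of $D$. Its \emph{members} are the sets of leaves below its nodes.

\begin{theorem}\label{thm:structure}
Let $\ell=2\log N$. There is a hierarchy on $E$ such that, for every member $X$, there is a chain of $\ell$-links
$$
\Lambda[X]=L_0\subseteq L_1\subseteq\dots\subseteq L_q=\Lambda|_X,\qquad q\le1+\log N .
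$$
\end{theorem}

The proof needs two lemmas about a lattice $M$ and a proper sublattice $\Theta$, whose index may be finite or infinite. A \emph{path} of $(M,\Theta)$ is an inclusion-minimal set $P$ such that $M[P]\not\subseteq\Theta$. A path is nonempty, and every vector of $M[P]\setminus\Theta$ has support exactly $P$. The first lemma finds a path of small rank.

\begin{lemma}\label{lem:path}
Let $M$ be a lattice on $D$ with $|\G(M)|\le N$, and let $\Theta$ be a proper sublattice. Then $(M,\Theta)$ has a path $P$ with $\rank M|_P\le2\log N$.
\end{lemma}

\begin{proof}
Let $r=\rank M$. If some class of $M/2M$ is contained in $\Theta$, then $2M\subseteq\Theta$, and the classes contained in $\Theta$ form a proper subgroup. So, in any case, at least $2^{r-1}$ classes contain a vector outside $\Theta$.

In such a class take a shortest vector $z\notin\Theta$, and write it as a conformal sum $g_1+\dots+g_t$. Join two indices when the corresponding supports meet. The sums over the connected components of this graph have disjoint supports, and one of them, $y=\sum_{i\in I}g_i$, is outside $\Theta$.

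If $J$ is a nonempty proper subset of $I$, then some summand indexed by $J$ shares a coordinate with one indexed by $I\setminus J$. Hence $z-2\sum_{i\in J}g_i$ is shorter than $z$, and so it lies in $\Theta$. If $|I|\ge3$, two distinct indices $i,j\in I$ would give
$$
z=(z-2g_i)+(z-2g_j)-(z-2g_i-2g_j)\in\Theta .
$$
Therefore $y$ is a nonzero sum of one or two Graver elements. There are at most $N+N^2/2\le N^2$ such vectors, that is, at most $N^2/2$ pairs $\pm y$.

The vector $z-y$ belongs to $M[D\setminus\supp y]$, a lattice of rank $r-\rho(y)$, where $\rho(y)=\rank M|_{\supp y}$. So each pair $\pm y$ arises from at most $2^{r-\rho(y)}$ classes. Summing over the pairs that arise,
$$
2^{r-1}\le\sum_{\pm y}2^{r-\rho(y)} .
$$
Thus $2^{\rho(y)}\le N^2$ for some $y\notin\Theta$. Any path contained in $\supp y$ has the required rank.
\end{proof}

The second lemma shows that a vector which cannot avoid a path has two different minimal lifts.

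\begin{lemma}\label{lem:lift}
Let $P$ be a path of $(M,\Theta)$, and let $W\subseteq M$ be a coset of $M[P]$ in which no vector vanishes on all of $P$. Then the $\sqsubseteq$-minimal elements of $W$ do not all lie in the same class modulo $\Theta$.
\end{lemma}

\begin{proof}
Suppose that they all lie in the class $\xi$. Since $M[P]\not\subseteq\Theta$, some element of $W$ is outside $\xi$. Let $w$ be a shortest one, and let $z\sqsubseteq w$ be a minimal element of $W$. Then $y=w-z$ belongs to $M[P]\setminus\Theta$, so its support is $P$. As $z|_P\ne0$, the supports of $y$ and $z$ meet. Both vectors are $\sqsubseteq w$, and therefore $z-y$ is shorter than $w=z+y$. But $z-y$ is in $W$ and not in $\xi$, a contradiction.
\end{proof}

The induction is carried out on \emph{rooted minors}. These are triples $(K,D,Q)$, where $K$ is a minor of $\Lambda$ on the disjoint union $D\cup Q$, such that
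$$
d(Q)\le\ell,\qquad K|_D=\Lambda|_D\ \mbox{ is connected},\qquad K[D]\ne K|_D .
$$
The \emph{count} of the rooted minor is
$$
\nu=\big|\,\G(K|_D)\setminus K[D]\,\big| .
$$
Since the Graver basis generates the lattice and is symmetric, $2\le\nu\le N$.

\begin{proposition}\label{prop:rooted}
Let $(K,D,Q)$ be a rooted minor with count $\nu$. There is a hierarchy on $D$ such that, for every member $X$, a chain of at most $1+\log\nu$ $\ell$-links leads from $K[X]$ to $\Lambda|_X$.
\end{proposition}

\begin{proof}
We use induction on $|D|$. Put $M=K|_D=\Lambda|_D$ and $\Theta=K[D]$. By Lemmas~\ref{lem:minor} and \ref{lem:path}, $(M,\Theta)$ has a path $P$ with $d(P)\le\ell$. Let $B_1,\dots,B_t$ be the components of $M|_{D\setminus P}$, where $t=0$ if $P=D$.

We shall construct a hierarchy on each $B_i$. These are joined one after another, and the result is joined to an arbitrary hierarchy on $P$. Apart from the members of the hierarchies on the $B_i$, three kinds of sets $X$ appear.
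\begin{itemize}
\item $X=D$. One link suffices, with witness $(K,Q)$.
\item $X\subseteq P$. One link suffices, with witness $(M,X)$.
\item $X$ is a union of some of the $B_i$. Then $X$ is a summand of $M|_{D\setminus P}$, which means that $M[X\cup P]|_X=\Lambda|_X$. Also $K[X\cup Q]|_X=M[X]$. So $K[X]\subseteq M[X]\subseteq\Lambda|_X$ is a chain of two links of the form (\ref{eq:link}).
\end{itemize}
As $\nu\ge2$, all these chains are short enough.

Now fix a component $B=B_i$. A \emph{lift} of $h\in\Lambda|_B$ is a vector $w\in M[B\cup P]$ with $w|_B=h$. Lifts exist, and they form a coset of $M[P]$. If $h\in\G(\Lambda|_B)$, then its minimal lifts belong to $\G(M)$, by Lemma~\ref{lem:minor}. Hence
\begin{equation}\label{eq:count}
\sum_{h\in\G(\Lambda|_B)}m(h)\le\nu ,
\end{equation}
where $m(h)$ is the number of minimal lifts of $h$ outside $\Theta$. Consider the lattices
$$
\Theta_1=K[B\cup P]|_B,\qquad\Theta_2=K[B\cup Q]|_B=M[B].
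$$
A vector is in $\Theta_1$ exactly when one of its lifts is in $\Theta$. It is in $\Theta_2$ exactly when one of its lifts vanishes on $P$. Since $M$ is connected, $\Theta_2\ne\Lambda|_B$. We distinguish two cases.

\medskip
\emph{Case 1: $\Theta_1=\Lambda|_B$.} Let $K'=K[B\cup P]$. Then $K'|_B=\Lambda|_B$ and $K'[B]=K[B]\subseteq\Theta_2$, so $(K',B,P)$ is a rooted minor.

Let $h\in\G(\Lambda|_B)\setminus K[B]$. If $h\notin\Theta_2$, then $m(h)\ge1$ by Lemma~\ref{lem:lift}. If $h\in\Theta_2$, then $h$ extended by zeros is a minimal lift. It is outside $\Theta$ because $h\notin K[B]$, so again $m(h)\ge1$. By (\ref{eq:count}), the count of $(K',B,P)$ is at most $\nu$.

Since $K'[X]=K[X]$ for all $X\subseteq B$, the hierarchy given by induction has the required property.

\medskip
\emph{Case 2: $\Theta_1\ne\Lambda|_B$.} Let
$$
K_1=K[B\cup P\cup Q]\big|_{B\cup Q},\qquad K_2=K[B\cup P\cup Q]\big|_{B\cup P}.
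$$
Then $K_j|_B=\Lambda|_B$ and $K_j[B]=\Theta_j$ for $j=1,2$. So $(K_1,B,Q)$ and $(K_2,B,P)$ are rooted minors. Denote their counts by $\nu_1$ and $\nu_2$.

Let $h\in\G(\Lambda|_B)$. If $h\notin\Theta_1$, then all its lifts are outside $\Theta$, and $m(h)\ge1$. If $h\notin\Theta_2$, then Lemma~\ref{lem:lift} gives two minimal lifts, at least one of them outside $\Theta$. If both conditions hold, it follows that $m(h)\ge2$. By (\ref{eq:count}),
$$
\nu_1+\nu_2\le\nu .
$$
Choose $j$ with $\nu_j\le\nu/2$. By induction there is a hierarchy on $B$ in which each member $X$ has a chain of at most $\log\nu$ links from $K_j[X]$ to $\Lambda|_X$. Finally,
$$
K_1[X]=K[X\cup P]|_X,\qquad K_2[X]=K[X\cup Q]|_X .
$$
Thus $K[X]\subseteq K_j[X]$ is a link of the form (\ref{eq:link}), and it completes the chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
A union $X$ of components of $\Lambda$ satisfies $\Lambda[X]=\Lambda|_X$. So it is enough to find a hierarchy on each component $D_0$ with at least two elements.

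Choose $e\in D_0$, and note that $d(\{e\})\le1\le\ell$. If $X$ is a union of components of $\Lambda|_{D_0\setminus\{e\}}$, then $\Lambda[X\cup\{e\}]|_X=\Lambda|_X$. Hence one link suffices for $X$, as it does for $\{e\}$. For a single such component $B$ we have $\Lambda[B]\ne\Lambda|_B$, because $B$ is a proper subset of a component of $\Lambda$. Therefore $(\Lambda[B\cup\{e\}],B,\{e\})$ is a rooted minor. Apply Proposition~\ref{prop:rooted} to each $B$, join the resulting hierarchies, and add $e$ last.
\end{proof}

Let $A_X$ be the submatrix with columns in $X$, and let
$$
\lambda(X)=\rank A_X+\rank A_{E\setminus X}-\rank A .
$$
The branch-width of $A$ is the least value, over all hierarchies on $E$, of the maximum of $\lambda$ on the members. (Some authors add one to this number.)

\begin{corollary}\label{cor:width}
An integer matrix with $N\ge2$ Graver elements has branch-width at most $2(\log N)(1+\log N)$.
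\end{corollary}

\begin{proof}
We have $\lambda(X)=\rank\Lambda|_X-\rank\Lambda[X]$. For a link $L\subseteq L'$ with witness $(K,Q)$, the group $L'/L$ is a quotient of $K|_Q$, and so it has rank at most $\ell$.
\end{proof}

Theorem~\ref{thm:structure} says more than its corollary, and the difference matters for the algorithm. For example, let $p_1,\dots,p_k$ be the first $k$ primes, let $a_i=\prod_{j\ne i}p_j$, and consider
$$
\sum_{i=1}^ka_i(x_i+y_i)=\sum_{i=1}^ka_i,\qquad x_i,y_i\in\{0,1\}.
$$
A vector is in the kernel exactly when $x_i+y_i=p_it_i$ for integers $t_i$ with sum zero. A Graver element either exchanges one unit between $x_i$ and $y_i$, or adds $p_i$ units to one pair and removes $p_j$ units from another. So $N$ is polynomial in $k$, although the coefficients are exponentially large. Every hierarchy has $\lambda\le1$. Yet $\sum_ia_ix_i$ takes $2^k$ values on the solutions, so a dynamic program that separates the $x_i$ from the $y_i$ has exponentially many states. We show next that this cannot happen for the hierarchy of Theorem~\ref{thm:structure}.

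\section{Solving the nonlinear problem}\label{sec:algorithm}

\subsection{The number of states}

\begin{lemma}\label{lem:classes}
Let $L\subseteq L'$ be an $\ell$-link. The vectors of $L'$ of length at most $U$ lie in at most
$$
\sigma_\ell=\min\big\{(2U)^{\ell\log(N+1)},\ (2U\gamma+1)^\ell\big\}
$$
classes modulo $L$.
\end{lemma}

\begin{proof}
Let $(K,Q)$ be a witness. There is a set $I\subseteq Q$, with $|I|\le\ell$, such that $w|_I$ determines $w|_Q$ for $w\in K$. Then $w|_I$ also determines the class of $w|_X$ modulo $L$.

A vector $v\in L'$ of length at most $U$ is a sum of at most $U$ elements of $\G(L')$. By Lemma~\ref{lem:minor}, $v=w|_X$ for a sum $w$ of at most $U$ elements of $\G(K)$. The entries of $w$ lie in $[-U\gamma,U\gamma]$, which gives the second bound.

For the first bound, let $f(t)$ be the number of classes met by the vectors of length at most $t$. Given such a vector $v$, choose $w\in K$ with $w|_X=v$. Let $z=w-2y$, with $y\in K$, be given by Lemma~\ref{lem:parity}. Each $y_e$ lies between $0$ and $w_e$, so the lengths of $y|_X$ and $(w-y)|_X$ add up to that of $v$. Replacing $(y,z)$ by $(w-y,-z)$ if necessary, we have
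$$
v=2\,y|_X+z|_X,\qquad\|\,y|_X\|_1\le\lfloor t/2\rfloor .
$$
The Graver elements that form $z$ have disjoint supports. Hence, by Lemma~\ref{lem:minor}, each $z_e$ is zero or equals $g_e$ for some $g\in\G(\Lambda)$. There are thus at most $(N+1)^\ell$ possibilities for $z|_I$, and so for the class of $z|_X$. This proves that
$$
f(t)\le(N+1)^\ell f(\lfloor t/2\rfloor).
$$
Since $f(0)=1$, we get $f(U)\le(N+1)^{\ell(1+\log U)}$, which is the first bound.
\end{proof}

Call a vector $x\in\Z^X$ \emph{admissible} if $0\le x\le u|_X$ and $b-A_Xx$ is an integer combination of the columns outside $X$. This can be tested in polynomial time, and restrictions of admissible vectors are admissible. The \emph{state} of $x$ is $A_Xx$.

\begin{lemma}\label{lem:states}
If a chain of $q$ $\ell$-links leads from $\Lambda[X]$ to $\Lambda|_X$, then the admissible vectors on $X$ have at most $\sigma_\ell^{\,q}$ different states.
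\end{lemma}

\begin{proof}
Let the chain be $L_0\subseteq\dots\subseteq L_q$. Two admissible vectors differ by an element of $L_q=\Lambda|_X$ of length at most $U$. Consider the admissible vectors in one coset of $L_i$. Subtracting one of them and using Lemma~\ref{lem:classes}, we see that they lie in at most $\sigma_\ell$ cosets of $L_{i-1}$. So all admissible vectors lie in at most $\sigma_\ell^{\,q}$ cosets of $L_0=\Lambda[X]$, and the state is constant on each of these.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Computing the hierarchy.} For $k=1,2,\dots$ we attempt the construction of Section~\ref{sec:structure} with $\ell=2k$, allowing at most $k$ occurrences of Case~2 along each branch of the recursion. Two steps need an explanation.

To find a path, enumerate the sets $I\subseteq D$ with $|I|\le\ell$, and form
$$
\bar I=\{e\in D: d(I\cup\{e\})=d(I)\}.
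$$
Every set $P\subseteq D$ with $d(P)\le\ell$ is contained in some $\bar I$. If $M[\bar I]\not\subseteq\Theta$ for some $I$, remove elements from $\bar I$ while this property persists. The result is a path with $d(P)\le\ell$. If there is no such $I$, the call fails.

In Case~2 the counts are unknown, so we try both rooted minors and keep one that succeeds. The proof of Proposition~\ref{prop:rooted} is valid for every choice of the path. Since the count is halved in one of the two alternatives, the attempt succeeds at the latest for $k=\lceil\log N\rceil$.

By induction on $|D|$, a call on $D$ with $j$ occurrences of Case~2 still allowed generates at most $2^j|D|$ calls. Each call examines at most $(n+1)^{2k}$ sets $I$. As $n\le U$, the total time is $(2U)^{O(\log N)}s^{O(1)}$. In the hierarchy obtained, every member has a chain of at most $k+2$ links with parameter $2k$. By Lemma~\ref{lem:states}, every member has at most
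$$
\Sigma=\sigma_{2k}^{\,k+2}\le\min\big\{(2U)^{O(\log^3N)},\ (2U\gamma)^{O(\log^2N)}\big\}
$$
states.

\medskip
\emph{Part (a).} We use dynamic programming on the hierarchy, as in \cite{cg}. For each member $X$, each state and each cost in $\{0,\dots,C\}$, we store a most reliable choice of options on $X$ with admissible values, that state and that cost, if one exists.

At a leaf the table is read from $\Omega_e$. If $X$ has children $X_1$ and $X_2$, we combine all pairs of entries of their tables, discard the inadmissible results, and keep the best one for each state and cost. To see that this is correct, take any admissible choice on $X$. Its two restrictions are admissible. Replacing them by the stored choices with the same states and costs preserves the state on $X$, and hence admissibility. It also preserves the cost, and does not decrease the reliability.

At the root, admissibility means $Ax=b$. We return the cheapest entry with reliability at least $R_0$, or report that there is none. All numbers have polynomial length, so the time is $\Sigma^2(C+1)^2s^{O(1)}$.

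\medskip
\emph{Part (b).} Try every possible value $c^*$ of the largest cost of an option in an optimal solution, and delete the more expensive options. If $c^*=0$, apply (a) directly. Otherwise replace each cost $c$ by $\lfloor nc/(\varepsilon c^*)\rfloor$ and apply (a), now with $C\le n^2/\varepsilon$. For the correct $c^*$, the solution found exceeds the optimum by at most $\varepsilon c^*$, and $c^*$ is at most the optimum. Return the cheapest solution obtained.

\medskip
\emph{Part (c).} Store the number of admissible vectors with each state, and combine the tables by sums of products.
\end{proof}

\section{Limits of the method}\label{sec:limits}

The exponent in Theorem~\ref{thm:main} has to grow with $N$. We use the following result \cite{chen}: under the Exponential Time Hypothesis, there is no computable function $f$ for which the existence of a $k$-clique in a graph with $\mu$ vertices can be decided in time $f(k)\mu^{o(k)}$.

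\begin{proposition}\label{prop:lower}
Under the Exponential Time Hypothesis, there is no computable function $f$ for which $(NRP)$ can be solved in time $f(N)\,(U+s)^{o(\log N)}$. This holds even if all costs are zero and the entries of $A$ are in $\{0,\pm1\}$.
\end{proposition}

\begin{proof}
Let $H$ be a graph on $\{1,\dots,\mu\}$, and put $\alpha_v=v+2\mu v^2$. For $v>w$, the number $\alpha_v-\alpha_w$ determines $v$ and $w$: division by $2\mu$ gives $v-w$ and $v^2-w^2$. Take variables $y_i$ for $1\le i\le k$, and $z_{ij}$ for $i<j$, all with upper bound $\alpha_\mu$, and the equations
$$
y_i-y_j-z_{ij}=0 .
$$
Give reliability $1$ to the values $y_i=\alpha_v$, and to the values $z_{ij}=\alpha_v-\alpha_w$ where $v>w$ are adjacent. Give reliability $1/2$ to all other values, and let $R_0=1$. The instance is feasible exactly when $H$ has a $k$-clique. Both $U$ and $s$ are polynomial in $\mu$.

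A kernel vector is determined by $y$. It is the conformal sum of the kernel vectors given by the indicators of the sets $\{i:y_i\ge t\}$ and the negated indicators of the sets $\{i:y_i\le-t\}$, for $t\ge1$. Hence $N\le2^{k+1}$. An algorithm as in the statement would contradict \cite{chen}.
\end{proof}

Unary costs are needed for an exact solution, since $(NRP)$ contains the redundancy allocation problem even when $A$ has no rows.

The assumption that the reliability factors over the variables is also needed. Suppose that $k$ components, with failure probabilities $1/a_1,\dots,1/a_k$, must be distributed between two subsystems in series, where the $a_j$ are positive integers with product $W^2$. The equations $x_{1j}+x_{2j}=1$ have only $2k$ Graver elements. If $W_1$ and $W_2$ are the products of the $a_j$ in the two subsystems, then the reliability is
$$
1+W^{-2}-W_1^{-1}-W_2^{-1}.
$$
It reaches $(1-1/W)^2$ exactly when $W_1=W_2$. This is the Product Partition problem, which is strongly NP-complete \cite{ng}. Thus the theorem allows restrictions on the sizes of the subsystems, but it cannot be expected to allow arbitrary restrictions on the individual types inside them.

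\section{Conclusion}\label{sec:conclusion}

We have shown that a bounded integer program with a short test set can always be decomposed for dynamic programming, whatever its coefficients. For unary costs and bounds, and a reliability function in product form, this answers the question raised by \cite{tayur,castro} up to quasi-polynomial time. A polynomial bound on the size of the test set is sufficient, and no closed form is required.

The exact exponent remains open. It is $O(\log^3N)$ in general, and $O(\log^2N)$ when the entries of the test set are polynomially bounded in $U$, while the conditional lower bound is of order $\log N$. That bound uses large domains and nonconvex data. We do not know whether polynomial time is possible for $0/1$ variables, or for linear costs and log-concave reliabilities.

\end{document}
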